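\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\SOL}{\mathrm{SOL}}

\begin{document}

\title{A short proof of the existence theorem for\\ tensor absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling, Yan, He and Qi proved that the {\it tensor absolute value equations}
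(TAVEs) $\cA x^{p-1}+\cB|x|^{q-1}=b$ have a nonempty compact solution set
whenever $\cA$ is an ${\rm H}^+$-tensor of even order $p>q\geq2$. In this paper,
we obtain their theorem from one change of variables and one application of
Brouwer's fixed point theorem. The proof uses no degree, homotopy, exceptional
family, norm estimate or passage to a limit. The same argument gives their two
existence theorems for $p=q$. We also show that their theorem implies Brouwer's,
so that the one tool we use is no stronger than the problem requires.
\end{abstract}

\noindent{\bf Keywords} Tensor absolute value equations $\cdot$
${\rm H}^+$-tensor $\cdot$ P-tensor $\cdot$ Compactification $\cdot$
Brouwer's fixed point theorem.

\section{Introduction}\label{Introd}

For matrices $A,B$ and a vector $b$, the {\it absolute value equations}
$$Ax+B|x|=b$$
are closely tied to linear complementarity problems. Their solvability was
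studied by Rohn \cite{R04} and by Mangasarian and Meyer \cite{MM06}. Replacing
the two matrices by tensors $\cA$ and $\cB$, of orders $p$ and $q$, leads to the
{\it tensor absolute value equations} (TAVEs)
\begin{equation}\label{TAVEs}
\cA x^{p-1}+\cB|x|^{q-1}=b,\qquad x\in\R^n.
\end{equation}
Here a tensor $\cA=(a_{i_1\ldots i_p})$ acts on vectors by
$$
(\cA x^{p-1})_i=\sum_{i_2,\ldots,i_p=1}^n a_{ii_2\ldots i_p}x_{i_2}\cdots x_{i_p},
\qquad i=1,\ldots,n.
$$
Du et al.\ \cite{DZCQ18} treated the case in which $p=q$ and $-\cB$ is the unit
tensor. The general system is due to Ling, Yan, He and Qi \cite{LYHQ18}. Their
main result \cite[Theorem 3.4]{LYHQ18} says that the solution set of
\eqref{TAVEs} is nonempty and compact, whatever $\cB$ and $b$ are, provided that
$p$ is even, $p>q\geq 2$, and $\cA$ is an ${\rm H}^+$-tensor.

The proof in \cite{LYHQ18} has several stages. The theorems of Kronecker and
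Poincar\'e--Bohl, together with the degree of $x\mapsto x^{[p-1]}$, show that an
unsolvable system has an unbounded exceptional family of points, each with a
multiplier. H\"older's inequality bounds the multipliers, and a convergent
subsequence then contradicts the ${\rm H}^+$ property. A second subsequence
argument bounds the solution set. Yan et al.\ \cite{YLLH18} follow the same plan
for polynomial systems with a leading ${\rm Z}^+$-tensor. Degree theory also
underlies the general results of Gowda and Sossa \cite{GS19} on weakly
homogeneous maps, and those of Netzer and Thom \cite{NT16} on matrix polynomial
equations. It is natural to ask how much of this the theorem needs.

In this paper, we show that Brouwer's theorem and a substitution are enough. We
put $x=u/(1-\|u\|)$ and clear denominators. This turns \eqref{TAVEs} into an
equation on the closed unit ball, and on the boundary of that ball the terms
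containing $\cB$ and $b$ are exactly zero. Nothing is then left to estimate. Both
ingredients are classical. The substitution is a variant of Poincar\'e's
compactification of polynomial vector fields (see, e.g., \cite{EG06}). The
closest use of this idea that we know is the proof of \cite[Theorem 1]{NT16},
which extends a normalized polynomial map to the sphere at infinity and takes
its degree there. Applying Brouwer's theorem to a map of the form
$-\Psi/\|\Psi\|$ is the standard proof of the acute angle lemma
\cite[Chapter 1, Lemme 4.3]{L69}. Our contribution is to combine the two, through
a componentwise odd root, so that the ${\rm H}^+$ property becomes precisely the
boundary condition required.

The rest of the paper runs as follows. Section \ref{Prelim} fixes the
definitions. Section \ref{Existence} proves the main theorem, and then the other
existence results of \cite{LYHQ18}. Section \ref{Converse}, on which those proofs
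do not depend, recovers Brouwer's theorem from the main theorem. Section
\ref{Conclusion} concludes.

\medskip
\noindent{\bf Notation}. We write $\T_{p,n}$ for the real tensors of order $p$
and dimension $n$, and $\SOL(\cA,\cB,b)$ for the solution set of \eqref{TAVEs}.
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and
$$D=\{u\in\R^n:\|u\|\leq1\},\qquad S=\{u\in\R^n:\|u\|=1\}.$$
The absolute value $|x|$ and the power $x^{[k]}$ are taken componentwise. For odd
$k$, the vector of real $k$-th roots is $x^{[1/k]}$; it depends continuously on
$x\in\R^n$. The unit tensor $\cI\in\T_{p,n}$ has diagonal entries $1$ and all
other entries $0$, so $\cI x^{p-1}=x^{[p-1]}$. Finally,
$\|\cA\|_\infty=\max_i\sum_{i_2,\ldots,i_p}|a_{ii_2\ldots i_p}|$.

\section{Preliminaries}\label{Prelim}

This section contains the definitions needed to state the results.

\begin{definition}[\cite{LYHQ18}]\label{Hplus}
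A tensor $\cA\in\T_{p,n}$ is an ${\rm H}^+$-tensor if
$$\cA x^{p-1}+t\,x^{[p-1]}\neq{\bm 0}
\qquad\text{for all } x\in\R^n\setminus\{{\bm 0}\}\text{ and } t\geq0.$$
\end{definition}

\begin{definition}[\cite{SQ15}]
A tensor $\cA\in\T_{p,n}$ is a P-tensor if every nonzero $x\in\R^n$ has an index
$i$ with $x_i(\cA x^{p-1})_i>0$.
\end{definition}

\begin{definition}[see \cite{LYHQ18}]
For an $n\times n$ matrix $N$ and $\cA\in\T_{p,n}$, the tensor
$N\cdot\cA\in\T_{p,n}$ has entries $\sum_jN_{ij}a_{ji_2\ldots i_p}$, so that
$(N\cdot\cA)x^{p-1}=N(\cA x^{p-1})$. When $N\cdot\cA=\cI$, we call $N$ an order
$2$ left inverse of $\cA$.
\end{definition}

The ${\rm H}^+$ property gives solvability only together with conditions on the
orders.

\begin{exam}\label{Exam}
Take $n=1$ and the ${\rm H}^+$-tensor $\cA=\cI$. The equation $x^2=-1$, in which
$p$ is odd, has no solution. Neither has $x^3+|x|^3=-1$, in which $p=q$.
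\end{exam}

\section{Existence of solutions for TAVEs}\label{Existence}

The proofs below quote a single result. It does not depend on degree theory; see
\cite{M78,R80} for short proofs by calculus.

\begin{theorem}[Brouwer's Fixed Point Theorem]\label{Brouwer}
Every continuous map from $D$ to $D$ has a fixed point.
\end{theorem}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 3.4]{LYHQ18}}]\label{Main}
Let $p>q\geq2$ with $p$ even, and let $\cA\in\T_{p,n}$ be an ${\rm H}^+$-tensor.
Then $\SOL(\cA,\cB,b)$ is nonempty and compact for all $\cB\in\T_{q,n}$ and
$b\in\R^n$.
\end{theorem}

\begin{proof}
For $u\in D$, write $s=1-\|u\|$ and define the continuous map
\begin{equation}\label{Phi}
\Phi(u)=\cA u^{p-1}+s^{p-q}\,\cB|u|^{q-1}-s^{p-1}b.
\end{equation}
On $S$ we have $s=0$ and $\Phi(u)=\cA u^{p-1}$, so Definition \ref{Hplus} gives
\begin{equation}\label{Bdry}
\Phi(u)+t\,u^{[p-1]}\neq{\bm 0}\qquad\text{for all } u\in S\text{ and } t\geq0.
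\end{equation}
In particular, the zero set $Z$ of $\Phi$, which is compact, lies in
$D\setminus S$. The map $u\mapsto x=u/s$ is a continuous bijection from
$D\setminus S$ onto $\R^n$, with inverse $x\mapsto x/(1+\|x\|)$, and by
homogeneity
$$\Phi(u)=s^{p-1}\left(\cA x^{p-1}+\cB|x|^{q-1}-b\right).$$
Hence $\SOL(\cA,\cB,b)$ is the image of $Z$ under this map, and is compact.

Suppose that $Z$ is empty. As $p-1$ is odd, $\Psi=\Phi^{[1/(p-1)]}$ is defined,
continuous and nowhere zero on $D$. By Theorem \ref{Brouwer}, some $u\in D$
satisfies $u=-\Psi(u)/\|\Psi(u)\|$. Then $u\in S$, and raising each component to
the odd power $p-1$ yields
$$\Phi(u)+\|\Psi(u)\|^{p-1}u^{[p-1]}={\bm 0},$$
contrary to \eqref{Bdry}. So $Z$ is nonempty, and so is its image
$\SOL(\cA,\cB,b)$.
\end{proof}

\begin{remark}
The saving does not come only from replacing the degree by a fixed point theorem.
An argument on a large ball $\|x\|\leq r$, whether by degree, by the
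Leray--Schauder alternative or by Brouwer's theorem, has to show that
$\cA x^{p-1}+tx^{[p-1]}$ cannot cancel $\cB|x|^{q-1}-b$ for large $\|x\|$,
uniformly over the unbounded range $t\geq0$. The estimates and subsequences in
\cite{LYHQ18} serve this purpose. With \eqref{Phi} that step disappears, because
\eqref{Bdry} is the hypothesis itself.
\end{remark}

\begin{corollary}[{\cite[Corollary 3.1]{LYHQ18}}]\label{Pcor}
If $\cA\in\T_{p,n}$ is a P-tensor and $p>q\geq2$, then \eqref{TAVEs} is solvable
for all $\cB\in\T_{q,n}$ and $b\in\R^n$.
\end{corollary}

\begin{proof}
The vectors $x=\pm(1,0,\ldots,0)^\top$ give $a_{1\ldots1}>0$ and
$(-1)^pa_{1\ldots1}>0$, so $p$ is even. If $\cA x^{p-1}=-tx^{[p-1]}$ with
$t\geq0$, then $x_i(\cA x^{p-1})_i=-tx_i^p\leq0$ for all $i$, which forces
$x={\bm 0}$. Thus $\cA$ is an ${\rm H}^+$-tensor and Theorem \ref{Main} applies.
\end{proof}

We next consider $p=q$. By Example \ref{Exam}, some condition on $\cB$ is now
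needed, and we use the one from \cite{LYHQ18}.

\begin{assum}\label{Assum}
The tensors $\cA,\cB\in\T_{p,n}$ satisfy
$\cA x^{p-1}+\cB|x|^{p-1}+t\,x^{[p-1]}\neq{\bm 0}$ for all
$x\in\R^n\setminus\{{\bm 0}\}$ and $t\geq0$.
\end{assum}

\begin{theorem}[{\cite[Theorem 3.5]{LYHQ18}} for $p\geq4$]\label{Equal}
Let $p=q\geq2$ be even. Under Assumption \ref{Assum}, $\SOL(\cA,\cB,b)$ is
nonempty and compact for all $b\in\R^n$.
\end{theorem}

\begin{proof}
Define $\Phi$ by \eqref{Phi}, with the factor $s^{p-q}$ replaced by $1$. On $S$
we now have $\Phi(u)=\cA u^{p-1}+\cB|u|^{p-1}$, so \eqref{Bdry} holds by
Assumption \ref{Assum}. From \eqref{Bdry} onward, the proof of Theorem \ref{Main}
applies word for word.
\end{proof}

The last existence theorem of \cite{LYHQ18} has a separate proof there. It is in
fact a consequence of Theorem \ref{Equal}, which also adds compactness to its
conclusion.

\begin{theorem}[cf.\ {\cite[Theorem 3.6]{LYHQ18}}]
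Let $p=q\geq2$ be even and $\cA,\cB\in\T_{p,n}$. If $\cA$ has an order $2$ left
inverse $N$ with $\|N\cdot\cB\|_\infty<1$, then $\SOL(\cA,\cB,b)$ is nonempty and
compact for all $b\in\R^n$.
\end{theorem}

\begin{proof}
Since $N(\cA x^{p-1})=x^{[p-1]}$ takes every value in $\R^n$, the matrix $N$ is
invertible. Hence $\SOL(\cA,\cB,b)=\SOL(\cI,\cG,Nb)$ with $\cG=N\cdot\cB$. If
$(1+t)x^{[p-1]}+\cG|x|^{p-1}={\bm 0}$ and $t\geq0$, then
$$(1+t)\|x\|_\infty^{p-1}\leq\|\cG\|_\infty\|x\|_\infty^{p-1},$$
so $x={\bm 0}$. Thus $(\cI,\cG)$ satisfies Assumption \ref{Assum}, and Theorem
\ref{Equal} applies.
\end{proof}

\begin{remark}
The method also proves \cite[Theorem 3.4]{YLLH18}. That theorem says that
$\sum_{k=1}^{m-1}\cA_kx^{m-k}=b$ has a nonempty compact solution set if
$\cA_1x^{m-1}+tx\neq{\bm 0}$ for all $x\neq{\bm 0}$ and $t\geq0$. In the proof of
Theorem \ref{Main}, take $\Phi(u)=\sum_k s^{k-1}\cA_ku^{m-k}-s^{m-1}b$, write $u$
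for $u^{[p-1]}$ in \eqref{Bdry}, and use $\Psi=\Phi$, with no roots or powers.
\end{remark}

\begin{remark}
A deeper tool gives more from the same map $\Phi$. One form of the Borsuk--Ulam
theorem says that a continuous map $D\to\R^n$ that is odd on $S$ has a zero
\cite[Theorem 2.1.1]{Mat03}. For even $p>q$, the map \eqref{Phi} is odd on $S$.
So Theorem \ref{Main} remains true if one assumes only that
$\cA x^{p-1}\neq{\bm 0}$ for $x\neq{\bm 0}$, which is all that is needed to keep
$Z$ away from $S$. For the analogous fact about polynomial maps, see
\cite[Corollary 4]{NT16}.
\end{remark}

\section{Necessity of Brouwer's theorem}\label{Converse}

In this section, we show that any proof of Theorem \ref{Main} yields a proof of
Brouwer's theorem. The approximation by odd forms used below is borrowed from the
algebraic approach to the Borsuk--Ulam theorem (see \cite{K82}).

\begin{proposition}\label{Conv}
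Corollary \ref{Pcor} with $\cB=0$, taken in all orders and dimensions, implies
Theorem \ref{Brouwer}.
\end{proposition}

\begin{proof}
Suppose that a continuous $f:D\to D$ has no fixed point. Let $\rho(u)$ be the
point at which the ray from $f(u)$ through $u$ leaves $D$. Then $\rho:D\to S$ is
continuous and is the identity on $S$. Write points of $\R^{n+1}$ as
$z=(u,w)\in\R^n\times\R$, and on the unit sphere $\Sigma$ of $\R^{n+1}$ put
$$
g(u,w)=\begin{cases}\rho(u),& w\geq0,\\ -\rho(-u),& w\leq0.\end{cases}
$$
Both formulas give $g(u,0)=u$. Thus $g$ is continuous and odd, and $\|g\|=1$.

By the Weierstrass approximation theorem, there is a polynomial map
$P:\R^{n+1}\to\R^n$ with $\|P-g\|<1$ on $\Sigma$. This inequality persists when
$P$ is replaced by its odd part, and when monomials are multiplied by powers of
$\|z\|^2$. We may therefore take $P$ homogeneous of odd degree $p-1\geq3$. The
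inequality shows that $P(z)\neq{\bm 0}$ for $z\neq{\bm 0}$, and that
$u^\top P(u,0)>0$ for $u\in S$.

Hence $w$ does not vanish on the compact set $\{z\in\Sigma:u^\top P(z)\leq0\}$,
and for a large enough $c>0$ we have $u^\top P(z)+cw^p>0$ on all of $\Sigma$.
Choose $\cA\in\T_{p,n+1}$ with $\cA z^{p-1}=(P(z),cw^{p-1})$. Then
$z^\top\cA z^{p-1}>0$ for $z\neq{\bm 0}$, so $\cA$ is a P-tensor. Corollary
\ref{Pcor} provides a solution of $\cA z^{p-1}=({\bm 0},1)$. It satisfies
$z\neq{\bm 0}$ and $P(z)={\bm 0}$, a contradiction.
\end{proof}

\section{Conclusions}\label{Conclusion}

Once the system \eqref{TAVEs} is written on the closed unit ball, the
${\rm H}^+$ property becomes a condition on the boundary sphere. Its case $t=0$
makes the solution set compact, and its case $t>0$, with Brouwer's theorem, makes
it nonempty. All the existence results of \cite{LYHQ18} follow in this way. The
argument is not constructive, and it says nothing about uniqueness. It also does
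not cover $p<q$, where the boundary term is the even map $\cB|u|^{q-1}$ and
solutions may fail to exist, as $x+|x|^2=-1$ shows.

\end{document}
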